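\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{\textsc{The Minimax Regret of Online Linear Quadratic Control of Underactuated Systems with Bounded Disturbances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
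We study online control of a known linear system with arbitrary bounded disturbances. The cost matrices are revealed in hindsight and have eigenvalues in $[\mu,1]$, and regret is measured against a class of strongly stable linear policies with nonempty interior. For every underactuated system, all small $\mu\ge0$ and all large horizons $T$, we show that the minimax regret is of order $\mu^{-1/2}\log(1+\mu^{1/2}T^{1/3})$. For positive semi-definite costs it is therefore of order $T^{1/3}$. The lower bound applies to all controllers, even when the cost, chosen according to $T$ and $\mu$, is time invariant and announced in advance. An efficient algorithm built on a Riccati update achieves $\Oh(\min\{T^{1/3},\mu^{-1/2}\log^2T\})$ without knowing $\mu$. The exact rate is attained by an aggregation scheme whose complexity is exponential in the dimension.
\end{abstract}

\section{Introduction}

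A controller often has to act before it knows what its action will cost. Online linear quadratic control is the basic model of this situation. The dynamics are linear and known, the quadratic cost of each step is revealed after the input is applied, and performance is measured by the regret with respect to the best linear feedback in hindsight. The main question about the model is how slowly the regret can grow with the horizon $T$.

Cohen et al.~\cite{Cohen} introduced the problem with Gaussian noise, obtained regret $\Oh(\sqrt T)$, and asked whether this can be improved. Akbari, Gharesifard and Linder~\cite{AGL}, whose work is our starting point, obtained $\Oh(\log T)$ with one Newton--Hewer update per step, provided that the Riccati iterates stay bounded. Agarwal, Hazan and Singh~\cite{AHS} proved a polylogarithmic bound for strongly convex costs and stochastic noise. For arbitrary bounded disturbances, convex costs admit regret $\sqrt T$ up to logarithmic factors~\cite{ABHKS}, and a fixed positive-definite quadratic cost admits $\Oh(\log^3T)$~\cite{FS}. For changing $\mu$-strongly convex costs, Simchowitz~\cite{Sim} obtained $\mu^{-1}\mathrm{polylog}(T)$, and Xu~\cite{Xu} recently obtained a bound of order $\mu^{-1}\log T$.

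All these logarithmic bounds need a lower bound $\mu$ on the curvature of the costs, and they deteriorate as $\mu\to0$. Small curvature is common, since a designer typically penalizes a few outputs and puts little weight on everything else. Without dynamics this is harmless: online least squares with bounded data has logarithmic regret however degenerate the losses are~\cite{Vovk,HAK}. We ask whether the same is true in control, and show that under bounded disturbances it is not.

Two earlier works are particularly close to ours. Simchowitz~\cite[Theorem 2.3]{Sim} showed that, for exp-concave losses, an analysis that charges for the Euclidean movement of the policy parameters cannot give better than $T^{1/3}$, and that a suitably regularized online Newton step matches this exponent. An upper bound of $T^{1/3}$ up to logarithmic factors is thus implicit in his work. His lower bound concerns a method of analysis rather than the regret of controllers, and he circumvents it for strongly convex costs. Xu~\cite{Xu} steers the system towards a weighted average of simulated trajectories, and pays for the steering with the gain in Jensen's inequality. We use both ideas. Xu also shows that his prefactor, the squared Lipschitz constant divided by $\mu$, is tight in an example whose Lipschitz constant is proportional to $\mu$. That example does not determine the dependence on $\mu$ for costs of unit size.

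{\bf Contributions.} Let the cost matrices have eigenvalues in $[\mu,1]$, and define
\begin{equation}\label{eq:Psi}
\Psi(T,\mu)=\frac{\log\big(1+\sqrt{\mu}\,T^{1/3}\big)}{\sqrt\mu}\quad(\mu>0),\qquad \Psi(T,0)=T^{1/3}.
\end{equation}
We prove that regret $\Oh(\Psi(T,\mu))$ against strongly stable linear policies is achievable under arbitrary bounded disturbances. We prove a matching lower bound, for small $\mu$ and large $T$, whenever the policy class has nonempty interior and the system is underactuated. This covers every controllable system with fewer inputs than states. Hence the coefficient of $\log T$ is of order $\mu^{-1/2}$ rather than $\mu^{-1}$, logarithmic growth sets in only at times of order $\mu^{-3/2}$, and before then the regret is of order $T^{1/3}$.

To our knowledge, this is the first polynomial lower bound against strongly stable linear policies for a known system with convex quadratic costs and full feedback. It uses one known cost and a disturbance driven by a two-state Markov chain. It therefore applies to the setting of~\cite{FS}, and shows that adversarial costs are no harder, in order, than the worst fixed cost. We also give an efficient algorithm with regret $\Oh(\min\{T^{1/3},\mu^{-1/2}\log^2T\})$. In the Appendix we show, for a three-dimensional system, that the lower bound persists for a known constant disturbance, and for i.i.d.\ zero-mean disturbances on which later costs may depend. We claim no lower bound for zero-mean i.i.d.\ noise that is independent of the costs, which is the model of~\cite{Cohen,AGL}.

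{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_C^2=z^\top Cz$. The semi-definite order is denoted by $\preceq$. Constants, including those in $\Oh(\cdot)$, may depend on the system $(A,B)$ and on the stability parameters $(\kappa,\gamma)$ below. They never depend on $T$, $\mu$, the costs, the disturbances, or the tuning parameters $\lambda$ and $\varepsilon$.

\section{Problem Formulation}

\subsection{Linear Dynamics and Quadratic Costs}
The state $x_t\in\real^n$ and input $u_t\in\real^m$ satisfy
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0.
\end{equation}
We write $z_t=(x_t,u_t)$, $J=[\,I\ \ 0\,]$ and $F=[\,A\ \ B\,]$, so that the dynamics read $Jz_{t+1}=Fz_t+w_t$. The cost at time $t$ is
\[
\ell_t(z_t)=x_t^\top Q_tx_t+u_t^\top R_tu_t=\|z_t\|_{C_t}^2,\qquad C_t=\diag(Q_t,R_t).
\]
For $\mu\in[0,1]$, a sequence $\{(w_t,Q_t,R_t)\}_{t=1}^T$ is \emph{$\mu$-admissible} if $\|w_t\|\le1$ and $\mu I\preceq C_t\preceq I$ for all $t$. Other upper bounds reduce to these by scaling.

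\subsection{Problem Setting}
The controller knows $A$, $B$ and $T$. It chooses $u_t$ after seeing $x_1,\dots,x_t$ and $C_1,\dots,C_{t-1}$, so it also knows $w_1,\dots,w_{t-1}$. It may be nonlinear and randomized. Let $z_t^K$ be the trajectory of the policy $u_t=-Kx_t$ under the same disturbances, and let $\K$ be the set of $(\kappa,\gamma)$-strongly stable policies (Definition~\ref{def:ss}). The regret and the minimax regret are
\[
\Reg(T)=\sum_{t=1}^T\ell_t(z_t)-\inf_{K\in\K}\sum_{t=1}^T\ell_t(z^K_t),\qquad
\Reg^\star(T,\mu)=\inf_{\text{controllers}}\ \sup_{\mu\text{-admissible}}\E[\Reg(T)].
\]
Our algorithms are deterministic and their guarantees hold for every sequence, so they also cover sequences chosen adaptively.

\subsection{Underactuated Systems}\label{sec:under}
\begin{definition}
The pair $(A,B)$ is \emph{underactuated} if $\range(AB)\not\subseteq\range(B)$.
\end{definition}
Equivalently, some state can be reached from the origin, but not in one step. Every controllable pair with $\operatorname{rank}B<n$ is underactuated. Remark~\ref{rem:AB} shows that the lower bound requires some hypothesis on $(A,B)$.

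An informal example explains where $T^{1/3}$ comes from. If the state stores the last two inputs, a fixed rank-one cost and a suitable disturbance produce the loss
\[
\big(y_t+u_{t-2}-(1-\varepsilon)u_{t-1}\big)^2 .
\]
Let $y_t=\pm1$ be a Markov chain with $\E[y_{t+1}\mid y_t]=(1-\varepsilon)y_t$. In the total cost, $u_{t-1}$ is multiplied by $y_{t+1}-(1-\varepsilon)y_t$, which is unpredictable. So, apart from boundary terms, no controller improves on $u=0$, although $y_t$ itself is easy to predict. A constant input $u$ chosen in hindsight gains about $|u|\sqrt{\varepsilon T}-\varepsilon^2Tu^2$. For $\varepsilon=T^{-1/3}$, this gain is of order $T^{1/3}$ at a bounded $u$.

\section{Strong Stability}

\begin{definition}[\cite{Cohen}]\label{def:ss}
Let $\kappa\ge1$ and $0<\gamma<1$. A policy $K$ is $(\kappa,\gamma)$-strongly stable if $\|K\|\le\kappa$ and $A-BK=SYS^{-1}$, where $\|Y\|\le1-\gamma$ and $\|S\|\|S^{-1}\|\le\kappa$.
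\end{definition}
Such a policy satisfies
\begin{equation}\label{eq:decay}
\|(A-BK)^i\|\le\kappa(1-\gamma)^i,\qquad i\ge0.
\end{equation}
Every stable policy is an interior point of $\K$ once $\kappa$ is large enough and $\gamma$ is small enough. We fix $K_0\in\K$, and write $A_0=A-BK_0$ and $Gx=(x,-K_0x)$. Thus $JG=I$ and $FG=A_0$.

The first lemma, a form of the tracking principle of~\cite{Xu}, lets us follow a reference sequence that only approximately obeys the dynamics.

\begin{lemma}\label{lem:track}
For every $D>0$ there is a constant $L=L(D)$ with the following property. Let $\bar z_t=(\bar x_t,\bar u_t)$ satisfy $\bar x_1=0$ and $\|\bar z_t\|\le D$, and define the defects $d_t=\bar x_{t+1}-F\bar z_t-w_t$. On any admissible sequence, the inputs
\begin{equation}\label{eq:track}
u_t=\bar u_t-K_0(x_t-\bar x_t)
\end{equation}
give $\|z_t\|\le L$ and
\[
\sum_{t=1}^T\ell_t(z_t)\le\sum_{t=1}^T\ell_t(\bar z_t)+L\sum_{t=1}^{T-1}\|d_t\|.
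\]
\end{lemma}
\begin{proof}
The error $e_t=x_t-\bar x_t$ satisfies $e_1=0$, $e_{t+1}=A_0e_t-d_t$ and $z_t-\bar z_t=Ge_t$. By~\eqref{eq:decay},
\[
\max_t\|e_t\|\le\frac\kappa\gamma\max_t\|d_t\|,\qquad \sum_{t\le T}\|e_t\|\le\frac\kappa\gamma\sum_{t<T}\|d_t\|.
\]
Since $\|d_t\|\le D(1+\|F\|)+1$, the first inequality bounds $z_t$. The second gives the cost bound, because $|\ell_t(z)-\ell_t(z')|\le(\|z\|+\|z'\|)\|z-z'\|$.
\end{proof}

We next introduce a weighted version of the disturbance-action policies of~\cite{ABHKS}. Let $T\ge2$, $\beta=1-\gamma/2$ and $h=\lceil\gamma^{-1}\log T\rceil$. A tuple $\theta=(M_1,\dots,M_h)$ of $m\times n$ matrices, viewed as a vector in $\real^{mnh}$, defines the policy
\[
u_t=-K_0x_t+\sum_{i=1}^h\beta^iM_iw_{t-i},
\]
where $w_s=0$ for $s\le0$. Its trajectory has the form $z_t(\theta)=z_t^{K_0}+Z_t\theta$, and both $z_t^{K_0}$ and the matrix $Z_t$ are determined by $w_1,\dots,w_{t-1}$. Let $\Gamma$ be the diagonal matrix that multiplies the $i$th block of $\theta$ by $\beta^{i/2}$. Then $\|\Gamma\|\le1$ and $\Tr(\Gamma^2)\le2mn/\gamma$, whatever the value of $h$. For $K\in\K$, let $\theta^K$ have the blocks $M_i=\beta^{-i}(K_0-K)(A-BK)^{i-1}$.

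\begin{lemma}\label{lem:param}
There are constants $c_0,r\ge1$ such that, for all $t$, all $\theta$ and all $K,K'\in\K$,
\begin{enumerate}
\item[(a)] $\|z_t^{K_0}\|\le c_0$ and $\|Z_t\theta\|\le c_0\|\Gamma\theta\|$;
\item[(b)] $\|\theta^K\|\le r$ and $\|z_t(\theta^K)-z_t^K\|\le c_0/T$;
\item[(c)] $\|\theta^K-\theta^{K'}\|\le c_0\|K-K'\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:decay}, $z_t^{K_0}$ is bounded, and adding inputs of norm at most $s$ to the policy $K_0$ changes each $z_t$ by $\Oh(s)$. The Cauchy--Schwarz inequality gives $\|\sum_i\beta^iM_iw_{t-i}\|\le\sqrt{2/\gamma}\,\|\Gamma\theta\|$, which proves (a).

The blocks of $\theta^K$ decay geometrically because $1-\gamma<\beta$. Moreover,
\[
u_t^K=-K_0x_t^K+\sum_{i\ge1}(K_0-K)(A-BK)^{i-1}w_{t-i},
\]
and the terms with $i>h$ have total norm at most $2\kappa^2(1-\gamma)^h/\gamma\le2\kappa^2/(\gamma T)$. This proves (b). Finally, a telescoping sum gives
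\[
\|(A-BK)^i-(A-BK')^i\|\le i\kappa^2(1-\gamma)^{i-1}\|B\|\|K-K'\|,
\]
and (c) follows by summing over the blocks.
\end{proof}

\section{The Riccati Filtering Algorithm}

\begin{assumption}\label{ass}
The set $\K$ is nonempty, $T\ge2$, and the sequence of disturbances and costs is $\mu$-admissible for some $\mu\in[0,1]$.
\end{assumption}

Let $D=c_0(r+2)$, let $L=L(D)$ be given by Lemma~\ref{lem:track}, and let $\lambda_0=\max\{c_0^2,Lc_0\}$.

\begin{algorithm}[ht]
\caption{\textbf{Riccati Filtering Update}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $B$, $K_0$, $\kappa$, $\gamma$, $T$, a weight $\lambda\ge\lambda_0$, and $\theta_1$ with $\|\theta_1\|\le r$
\STATE $P_0=\lambda^{-1}I$
\FOR{$t=1,\dots,T$}
\STATE set $\bar z_t=z_t(\theta_t)$, apply the input~\eqref{eq:track}, and observe $C_t$ and $x_{t+1}$
\STATE $H_t=C_t^{1/2}Z_t$ and $g_t=H_t^\top C_t^{1/2}\bar z_t$
\STATE $P_t=P_{t-1}-P_{t-1}H_t^\top(I+H_tP_{t-1}H_t^\top)^{-1}H_tP_{t-1}$
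\STATE $\theta_t'=\theta_t-P_tg_t$
\IF{$\|\theta_t'\|\le r+1$}
\STATE $\theta_{t+1}=\theta_t'$
\ELSE
\STATE $\theta_{t+1}=\arg\min_{\|\theta\|\le r}\|\theta-\theta_t'\|_{P_t^{-1}}$
\ENDIF
\STATE $\chi_t=g_t^\top P_tg_t+L\|Z_{t+1}P_tg_t\|$
\STATE \textbf{Reset (optional):} if the sum of the $\chi_s$ since the last reset (or the start) exceeds $\lambda$, then double $\lambda$ and set $\theta_{t+1}=0$, $P_t=\lambda^{-1}I$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} estimates the best policy parameter by recursive least squares and tracks the trajectory of the current estimate. The update of $P_t$ is the Riccati equation of a Kalman filter, and it is the preconditioner used in~\cite{Sim}. Two features remove the logarithmic factors from the $T^{1/3}$ bound. First, the weights $\beta^i$ make the decrease of $\Tr(\Gamma P_t\Gamma)$ control the defects independently of $h$. Second, a projection is made only when it moves the iterate by more than one unit, and then the progress it makes pays for the defect it creates.

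\begin{remark}[Complexity]
The parameter has dimension $mnh=\Oh(\log T)$. Each step consists of a fixed number of matrix operations and at most one minimization of a convex quadratic function over a ball. The value of $\mu$ is not used.
\end{remark}

\section{Main Results}

\begin{theorem}\label{thm:main}
Suppose that $\K$ is nonempty, and let $\Psi$ be given by~\eqref{eq:Psi}.
\begin{enumerate}
\item[(i)] For all $T\ge2$ and $\mu\in[0,1]$, we have $\Reg^\star(T,\mu)=\Oh(\Psi(T,\mu))$.
\item[(ii)] Suppose that $(A,B)$ is underactuated and that $\K$ has nonempty interior. Then there are constants $c,\mu_0,T_0>0$ such that
\[
\Reg^\star(T,\mu)\ge c\,\Psi(T,\mu)\qquad\text{for all }T\ge T_0,\quad 0\le\mu\le\mu_0 .
\]
This holds even if $(Q_t,R_t)=(Q,R)$ for all $t$, for a pair that depends on $T$ and $\mu$ and is known to the controller.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:eff}
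Under Assumption~\ref{ass}, Algorithm~\ref{alg} with resets, started from $\lambda=\lambda_0$ and $\theta_1=0$, satisfies
\[
\Reg(T)\le\Oh\big(\min\{T^{1/3},\ \mu^{-1/2}\log^2T\}\big).
\]
\end{theorem}

Here $\mu^{-1/2}=\infty$ when $\mu=0$. We first analyze Algorithm~\ref{alg} between resets (Lemma~\ref{lem:epoch}), which gives Theorem~\ref{thm:eff}. We then show that $N$ controllers can be combined at a price of $\Oh(\mu^{-1/2}\log N)$ (Lemma~\ref{lem:agg}), which gives Theorem~\ref{thm:main}(i). For part (ii), Lemma~\ref{lem:cost} reproduces the example of Section~\ref{sec:under} inside an arbitrary underactuated system, and Proposition~\ref{prop:lower} bounds the excess cost of any controller from below by an estimation error.

\subsection*{Proof of Theorem~\ref{thm:eff}}

The iterates satisfy $\|\theta_t\|\le r+1$. Hence $\|\bar z_t\|\le D$ and Lemma~\ref{lem:track} applies, with defects $d_t=JZ_{t+1}(\theta_{t+1}-\theta_t)$. An \emph{epoch} is a maximal interval $\{t_0,\dots,t_1\}$ of rounds that start with the same value of $\lambda$. Without resets there is a single epoch.

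\begin{lemma}\label{lem:epoch}
For every epoch and every $\theta$ with $\|\theta\|\le r$,
\begin{equation}\label{eq:epoch}
\sum_{t=t_0}^{t_1}\big[\ell_t(\bar z_t)-\ell_t(z_t(\theta))\big]+L\sum_{t=t_0}^{t_1-1}\|d_t\|\le\lambda\|\theta_{t_0}-\theta\|^2+\sum_{t=t_0}^{t_1}\chi_t .
\end{equation}
Moreover, $\chi_t=\Oh(1)$ for each $t$, and
\begin{equation}\label{eq:chi}
\sum_{t=t_0}^{t_1}\chi_t=\Oh\Big(\log^2T+\min\big\{\sqrt{T/\lambda},\ \mu^{-1/2}\log^2T\big\}\Big).
\end{equation}
\end{lemma}
\begin{proof}
In this proof, $P_{t_1}$ and $\theta_{t_1+1}$ denote the values before a possible reset. The matrix inversion lemma gives $P_t^{-1}=P_{t-1}^{-1}+H_t^\top H_t\succeq\lambda I$. Expanding squares,
\begin{align*}
\ell_t(\bar z_t)-\ell_t(z_t(\theta))&=2g_t^\top(\theta_t-\theta)-\|H_t(\theta_t-\theta)\|^2\\
&=\|\theta_t-\theta\|_{P_{t-1}^{-1}}^2-\|\theta_t'-\theta\|^2_{P_t^{-1}}+g_t^\top P_tg_t .
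\end{align*}
Let $j_t=\|\theta_{t+1}-\theta_t'\|$. Either $j_t=0$ or $j_t>1$, so $\lambda j_t^2\ge Lc_0j_t$. The Pythagorean inequality for projections onto a convex set now gives
\[
\|\theta_t'-\theta\|^2_{P_t^{-1}}\ge\|\theta_{t+1}-\theta\|^2_{P_t^{-1}}+Lc_0j_t .
\]
For $t<t_1$, Lemma~\ref{lem:param}(a) gives $\|d_t\|\le\|Z_{t+1}P_tg_t\|+c_0j_t$. Summing over the epoch proves~\eqref{eq:epoch}.

Since $\|H_t\|^2\le\|Z_t\|^2\le c_0^2\le\lambda$, we have $\chi_t\le D^2+LD$. Put $s_t=\|H_tP_t^{1/2}\|_F$. The inequality $1-x\le-\log x$ gives
\[
s_t^2=\Tr(I-P_tP_{t-1}^{-1})\le\log\det P_{t-1}-\log\det P_t,
\]
and therefore
\begin{equation}\label{eq:logdet}
\sum_{t=t_0}^{t_1}s_t^2\le mnh\log(1+T)=\Oh(\log^2T).
\end{equation}
As $g_t^\top P_tg_t\le D^2s_t^2$, it remains to bound $\sum_t\|Z_{t+1}P_tg_t\|$. We do this in two ways.

Let $S_t=I+H_tP_{t-1}H_t^\top$. Then $P_tH_t^\top=P_{t-1}H_t^\top S_t^{-1}$, so
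\[
P_{t-1}-P_t=P_tH_t^\top S_tH_tP_t\succeq P_tH_t^\top H_tP_t .
\]
It follows that $\sum_t\|\Gamma P_tH_t^\top\|_F^2\le\Tr(\Gamma^2)/\lambda$. By Lemma~\ref{lem:param}(a) and the Cauchy--Schwarz inequality,
\[
\sum_t\|Z_{t+1}P_tg_t\|\le c_0D\sum_t\|\Gamma P_tH_t^\top\|_F=\Oh(\sqrt{T/\lambda}).
\]

Now let $\mu>0$ and $t<t_1$. We have $\|Z_{t+1}v\|\le\mu^{-1/2}\|H_{t+1}v\|$ for all $v$. Also $P_t\preceq2P_{t+1}$, because $H_{t+1}^\top H_{t+1}\preceq\lambda I\preceq P_t^{-1}$. Hence
\[
\|Z_{t+1}P_tg_t\|\le\mu^{-1/2}D\,\|H_{t+1}P_t^{1/2}\|\,\|P_t^{1/2}H_t^\top\|\le\sqrt{2/\mu}\,D\,s_{t+1}s_t .
\]
By~\eqref{eq:logdet}, these terms sum to $\Oh(\mu^{-1/2}\log^2T)$. The term $t=t_1$ is $\Oh(1)$.
\end{proof}

Fix $K\in\K$ and apply~\eqref{eq:epoch} with $\theta=\theta^K$. The reset rule ensures that the $\chi_t$ in an epoch sum to at most $\lambda+\Oh(1)$, and the defect at a reset is $\Oh(1)$. An epoch with weight $\lambda$ therefore contributes at most $\Oh(\lambda)$ to
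\[
\sum_t\big[\ell_t(\bar z_t)-\ell_t(z_t(\theta^K))\big]+L\sum_t\|d_t\|.
\]
The weights double, so Lemmas~\ref{lem:track} and~\ref{lem:param}(b) bound the regret by a constant times the weight of the last epoch. That weight is either $\lambda_0$ or $2\lambda$, where $\lambda$ is the weight of an epoch that ended in a reset. In the second case $\lambda$ is less than the sum in~\eqref{eq:chi}. This implies both $\lambda=\Oh(\log^2T+T^{1/3})=\Oh(T^{1/3})$ and $\lambda=\Oh(\mu^{-1/2}\log^2T)$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(i)}

The next lemma uses the averaging scheme of~\cite{Xu}. The improvement from $\mu^{-1}$ to $\mu^{-1/2}$ comes from measuring differences of costs in the norm $\|\cdot\|_{C_t}$, so that strong convexity is used only once.

\begin{lemma}\label{lem:agg}
Let $\mu>0$. Consider $N$ deterministic controllers whose trajectories satisfy $\|z_t^j\|\le D'$, for a constant $D'$, on all $\mu$-admissible sequences. There is a controller that satisfies, on all such sequences,
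\[
\sum_{t=1}^T\ell_t(z_t)\le\min_j\sum_{t=1}^T\ell_t(z_t^j)+\Oh(\mu^{-1/2}\log N).
\]
\end{lemma}
\begin{proof}
Each $z_t^j$ can be simulated from the information available at time $t$. Let $L'=L(D')$ and $\eta=\sqrt\mu/(8D'^2+16L'D'\|F\|)$. Define probability weights $\pi_t^j\propto\exp(-\eta\sum_{s<t}\ell_s(z_s^j))$, and apply~\eqref{eq:track} to $\bar z_t=\sum_j\pi_t^jz_t^j$.

Fix $t$ and put
\[
\delta_j=z_t^j-\bar z_t,\qquad v_t=\sum_j\pi_t^j\|\delta_j\|_{C_t}^2,\qquad a_j=\ell_t(z_t^j)-\ell_t(\bar z_t).
\]
Then $\sum_j\pi_t^ja_j=v_t$, $|a_j|\le2D'\|\delta_j\|_{C_t}$ and $|\eta a_j|\le\eta D'^2\le1/8$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\frac12\le\Omega:=\sum_j\pi_t^je^{-\eta a_j}\le1-\eta v_t+4\eta^2D'^2v_t\le e^{-\eta v_t/2}.
\]
The upper bound can be written as
\begin{equation}\label{eq:mix}
\ell_t(\bar z_t)+\frac{v_t}2\le-\frac1\eta\log\sum_j\pi_t^je^{-\eta\ell_t(z_t^j)} .
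\end{equation}
Since $\sum_j\pi_t^j\delta_j=0$, the defect is
\[
d_t=\sum_j\pi_{t+1}^jF\delta_j=\Omega^{-1}\sum_j\pi_t^j(e^{-\eta a_j}-1)F\delta_j .
\]
We have $|e^{-\eta a_j}-1|\le4\eta D'\|\delta_j\|_{C_t}$ and $\|\delta_j\|\le\mu^{-1/2}\|\delta_j\|_{C_t}$. Thus
\[
L'\|d_t\|\le8L'D'\|F\|\eta\mu^{-1/2}v_t\le v_t/2.
\]
By Lemma~\ref{lem:track}, the total cost is at most the sum over $t$ of the right side of~\eqref{eq:mix}. That sum telescopes, and is at most $\min_j\sum_t\ell_t(z_t^j)+\eta^{-1}\log N$.
\end{proof}

By the usual volume argument, $\K$ contains a $\delta$-net in the operator norm with at most $(1+2\kappa/\delta)^{mn}$ elements. Put $s=\sqrt\mu\,T^{1/3}$. There are three cases.

\emph{Case 1: $s\le1$.} Here $\Psi\ge T^{1/3}\log2$, and Theorem~\ref{thm:eff} gives the result.

\emph{Case 2: $s\ge T^{1/6}$.} Here $\Psi\ge\frac16\mu^{-1/2}\log T$. By Lemma~\ref{lem:param}, policies in $\K$ at distance at most $1/T$ have total costs that differ by $\Oh(1)$. Lemma~\ref{lem:agg}, applied to a $(1/T)$-net, gives regret $\Oh(\mu^{-1/2}\log T)$.

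\emph{Case 3: $1<s<T^{1/6}$.} Let $\delta=s^{-3/2}$ and $\lambda=\lambda_0\mu T\ge\lambda_0$. For each $K'$ in a $\delta$-net, consider Algorithm~\ref{alg} without resets, with weight $\lambda$ and $\theta_1=\theta^{K'}$. Let $K\in\K$, and choose $K'$ in the net with $\|K-K'\|\le\delta$. By Lemmas~\ref{lem:track}, \ref{lem:param} and~\ref{lem:epoch}, the total cost of the corresponding controller exceeds that of $K$ by at most
\[
\Oh\big(\lambda\delta^2+\sqrt{T/\lambda}+\log^2T\big)=\Oh(\mu^{-1/2}).
\]
Here we used $\lambda\delta^2=\lambda_0\mu^{-1/2}$ and $\mu^{-1/2}>T^{1/6}$. All these controllers have trajectories bounded by $L$. Combining them by Lemma~\ref{lem:agg} adds $\Oh(\mu^{-1/2}\log(1+2\kappa s^{3/2}))$. Since $s>1$, the total is $\Oh(\mu^{-1/2}\log(1+s))=\Oh(\Psi)$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(ii)}

The input cost in our construction is a multiple of the identity, so we may assume that $B$ has full column rank. Indeed, let the columns of $U$ be an orthonormal basis of $\range(B^\top)$. Replacing $(B,u_t)$ by $(BU,U^\top u_t)$ preserves the states and does not increase the controller's cost. A strongly stable policy $\tilde K$ for $(A,BU)$ gives the policy $U\tilde K\in\K$ with the same cost. Finally, the open map $K\mapsto U^\top K$ sends $\K$ into the strongly stable policies for $(A,BU)$, so these have nonempty interior.

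We take $K_0$ in the interior of $\K$. Let
\[
V=\ker(J-F)=\{(x,u):x=Ax+Bu\}
\]
be the space of equilibria, and let $\Pi$ be the orthogonal projection onto $V$. The matrix $(J-F)G=I-A_0$ is invertible. Hence $\dim V=m$, and $(J-F)^\top$ is injective with range $V^\perp$. Underactuation implies that $m<n$.

\begin{lemma}\label{lem:cost}
There are $\varepsilon_0\in(0,1/2]$, a vector $p$ and a unit vector $b$ with $(J-F)^\top p=J^\top b/2$ such that the following holds. For every $\varepsilon\in(0,\varepsilon_0]$ there are $a,g,p_\varepsilon\in\real^n$, $\zeta\in V$ and $\alpha>0$ for which the matrices
\[
Q=\varepsilon^2I+\alpha^{-1}gg^\top,\qquad R=\varepsilon^2I,\qquad C=\diag(Q,R)
\]
satisfy $\varepsilon^2I\preceq C\preceq I$, and
\begin{enumerate}
\item[(a)] $g=b/2+\Oh(\varepsilon)$, $\alpha=1/2+\Oh(\varepsilon)$ and $p_\varepsilon=p+\Oh(\varepsilon)$;
\item[(b)] $CGb=(J-(1-\varepsilon)F)^\top p_\varepsilon$;
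\item[(c)] $\|a\|=1$, $|a^\top b|\le1/2$, and $\|\zeta\|$ lies between two positive constants;
\item[(d)] the vectors $CGa$ and $C(\varepsilon Gb+\zeta)$ lie in $V^\perp$ and have norm $\Oh(\varepsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The equilibrium states form the space $JV=(I-A_0)^{-1}\range(B)$. If it were contained in $\range(B)$, the two spaces would be equal, since they have the same dimension. Then $A_0$, and hence $A$, would leave $\range(B)$ invariant, contrary to underactuation. So there is a vector $p$ with
\[
B^\top p=0,\qquad \Pi J^\top p\ne0.
\]
The vector $(I-A^\top)p=(I-A_0^\top)p$ is nonzero. We scale $p$ so that $b=2(I-A^\top)p$ is a unit vector. Then $(J-F)^\top p=J^\top b/2$.

Put $\rho=1-\varepsilon$ and define
\[
p_\varepsilon=p+\frac{\varepsilon^2}{\rho}B(B^\top B)^{-1}K_0b,\qquad g=(I-\rho A^\top)p_\varepsilon-\varepsilon^2b,\qquad\alpha=g^\top b .
\]
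Property (a) is immediate. It implies that $\|Q\|\to1/2$ as $\varepsilon\to0$, so $C\preceq I$ for small $\varepsilon$. We have $Qb=(I-\rho A^\top)p_\varepsilon$ and $RK_0b=\rho B^\top p_\varepsilon$, which is (b).

Since $\Pi F^\top=\Pi J^\top$, property (b) gives $\Pi CGb=\varepsilon\Pi J^\top p_\varepsilon$. Also $CGb=\varepsilon^2Gb+J^\top g$. Therefore
\[
q:=\varepsilon^{-1}\Pi J^\top g=\Pi J^\top p_\varepsilon-\varepsilon\Pi Gb
\]
tends to $\Pi J^\top p\neq0$ as $\varepsilon\to0$. For every $z$,
\begin{equation}\label{eq:PiC}
\Pi Cz=\varepsilon^2\Pi z+\varepsilon\alpha^{-1}(g^\top Jz)\,q .
\end{equation}

The map $\Pi CG:\real^n\to V$ has a nontrivial kernel because $m<n$. Let $a$ be a unit vector in this kernel. Equation~\eqref{eq:PiC} with $z=Ga$ shows that $g^\top a=\Oh(\varepsilon)$. Hence $CGa=\Oh(\varepsilon)$ and, by (a), $a^\top b=\Oh(\varepsilon)$.

Finally, let
\[
\zeta=-(I+\alpha^{-1}qq^\top)^{-1}\Pi J^\top p_\varepsilon .
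\]
This vector lies in $V$, because $q\in V$, and it has a nonzero limit as $\varepsilon\to0$. We have $g^\top J\zeta=\varepsilon q^\top\zeta$, so $C\zeta=\Oh(\varepsilon)$. By~\eqref{eq:PiC},
\[
\Pi C\zeta=\varepsilon^2(I+\alpha^{-1}qq^\top)\zeta=-\varepsilon\Pi CGb .
\]
This proves (c) and (d) for sufficiently small $\varepsilon_0$.
\end{proof}

We now define the disturbances. Fix a constant $\varphi_0\in(0,1]$, and draw $\varphi$ from the density $\varphi_0^{-1}\cos^2(\pi\varphi/(2\varphi_0))$ on $[-\varphi_0,\varphi_0]$. Given $\varphi$, let $y_1\in\{-1,1\}$ have mean $\varepsilon\varphi$. At each later step, the previous sign is kept with probability $1-\varepsilon$, and otherwise a new independent sign of mean $\varepsilon\varphi$ is drawn. Thus
\begin{equation}\label{eq:chain}
\E[y_{t+1}-\varepsilon\varphi\mid\varphi,y_1,\dots,y_t]=(1-\varepsilon)(y_t-\varepsilon\varphi).
\end{equation}
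Set
\begin{equation}\label{eq:inst}
w_t=(a+y_{t+1}b)-A_0(a+y_tb),\qquad z_t^\varphi=G(a+y_tb)+\varphi\zeta .
\end{equation}
Since $\zeta\in V$, we have $Jz_{t+1}^\varphi=Fz_t^\varphi+w_t$. So $z^\varphi$ obeys the dynamics, from a bounded initial state. The disturbances depend on $\varphi$ only through the law of the signs.

We use the van Trees inequality~\cite{GL} in the following form. Suppose that an observation takes finitely many values, with probabilities that are positive and smooth in $\varphi$, and has Fisher information at most $\mathcal I$. Under the prior above, whose Fisher information is $\pi^2/\varphi_0^2$, every estimator $\hat\varphi$ satisfies
\begin{equation}\label{eq:vt}
\E(\hat\varphi-\varphi)^2\ge(\mathcal I+\pi^2/\varphi_0^2)^{-1}.
\end{equation}
Bayesian arguments of this type are standard in online regression~\cite{Vovk}, and the van Trees inequality is used in~\cite{ZS} for control with unknown dynamics.

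\begin{proposition}\label{prop:lower}
There are constants $c_1,c_2>0$, depending also on $\varphi_0$, such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$ and $T\ge1$. Let $z_t$ obey the dynamics with the disturbances~\eqref{eq:inst} and $\|x_1\|\le2$. Suppose that $z_t$ is a function of $y_1,\dots,y_t$ and of a random seed independent of $\varphi$ and of the signs. Then
\[
\E\sum_{t=1}^T\big(\|z_t\|_C^2-\|z_t^\varphi\|_C^2\big)\ge\frac{c_1\log(1+\varepsilon^3T)-c_2}{\varepsilon}.
\]
\end{proposition}
\begin{proof}
We may assume that the left side is finite. Since $C\succ0$, the $z_t$ are then square integrable. Let $\delta_t=z_t-z_t^\varphi$ and $\xi_t=J\delta_t$ for $t\le T$, and let $\xi_{T+1}=F\delta_T$. Then $\xi_{t+1}=F\delta_t$ for all $t\le T$. With $\mathcal E=\sum_{t\le T}\|\delta_t\|_C^2$,
\begin{equation}\label{eq:expand}
\sum_{t=1}^T\big(\|z_t\|_C^2-\|z_t^\varphi\|_C^2\big)=\mathcal E+2\sum_{t=1}^T\delta_t^\top Cz_t^\varphi .
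\end{equation}

\emph{Step 1: the linear term telescopes in expectation.} By Lemma~\ref{lem:cost}(d), there is a vector $\bar\nu=\bar\nu(\varphi)$ of norm $\Oh(\varepsilon)$ with
\[
C\big(Ga+\varphi(\varepsilon Gb+\zeta)\big)=(J-F)^\top\bar\nu .
\]
Define the costate $\nu_t=\bar\nu+(y_t-\varepsilon\varphi)p_\varepsilon$. Let $\mathcal F_t$ be generated by $\varphi$, the seed, and $y_1,\dots,y_t$. Lemma~\ref{lem:cost}(b) and~\eqref{eq:chain} give
\begin{align*}
Cz_t^\varphi&=(J-F)^\top\bar\nu+(y_t-\varepsilon\varphi)(J-(1-\varepsilon)F)^\top p_\varepsilon\\
&=J^\top\nu_t-F^\top\E[\nu_{t+1}\mid\mathcal F_t].
\end{align*}
As $\delta_t$ is $\mathcal F_t$-measurable, it follows that
\begin{equation}\label{eq:tele}
\E\sum_{t=1}^T\delta_t^\top Cz_t^\varphi=\E[\nu_1^\top\xi_1]-\E[\nu_{T+1}^\top\xi_{T+1}].
\end{equation}

\emph{Step 2: the boundary terms.} The first term in~\eqref{eq:tele} is $\Oh(1)$. To bound the second, put $\sigma_t=p^\top\xi_t$ and recall that $\|\delta_t\|_C^2=\varepsilon^2\|\delta_t\|^2+\alpha^{-1}(g^\top\xi_t)^2$. By Lemma~\ref{lem:cost}(a),
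\[
|\sigma_t-\sigma_{t+1}|=\tfrac12|b^\top\xi_t|\le|g^\top\xi_t|+\Oh(\varepsilon\|\delta_t\|)=\Oh(\|\delta_t\|_C).
\]
Also $|\sigma_t+\sigma_{t+1}|=\Oh(\|\delta_t\|)=\Oh(\|\delta_t\|_C/\varepsilon)$. Multiplying these bounds and summing over $t$ gives $\sigma_{T+1}^2=\Oh(1+\mathcal E/\varepsilon)$. Since $\nu_{T+1}=y_{T+1}p+\Oh(\varepsilon)$ and $\varepsilon\|\xi_{T+1}\|=\Oh(\sqrt{\mathcal E})$, we obtain
\[
2|\nu_{T+1}^\top\xi_{T+1}|=\Oh\big(1+\sqrt{\mathcal E/\varepsilon}\big)\le\tfrac12\mathcal E+\Oh(1/\varepsilon).
\]
The expectation of~\eqref{eq:expand} is therefore at least $\frac12\E[\mathcal E]-\Oh(1/\varepsilon)$.

\emph{Step 3: the quadratic term.} The quantity
\[
\hat\varphi_t=\|\zeta\|^{-2}\zeta^\top\big(z_t-G(a+y_tb)\big)
\]
is a function of the seed and of $y_1,\dots,y_t$. By~\eqref{eq:inst}, $\|\delta_t\|\ge\|\zeta\||\hat\varphi_t-\varphi|$.

The Fisher information of $y_1$ is $\varepsilon^2/(1-\varepsilon^2\varphi^2)\le1$. Given the past, the sign changes at time $s+1$ with probability $f=\varepsilon(1-\varepsilon\varphi y_s)/2\in[\varepsilon/4,1/2]$. This transition has conditional Fisher information
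\[
\frac{(\partial f/\partial\varphi)^2}{f(1-f)}\le\frac{\varepsilon^4/4}{\varepsilon/8}=2\varepsilon^3 .
\]
So $(y_1,\dots,y_t)$ has Fisher information at most $1+2\varepsilon^3(t-1)$. Applying~\eqref{eq:vt} for each value of the seed, we get
\[
\E[\mathcal E]\ge\sum_{t=1}^T\frac{\varepsilon^2\|\zeta\|^2}{1+\pi^2/\varphi_0^2+2\varepsilon^3(t-1)}
\ge\frac{\|\zeta\|^2}{1+\pi^2/\varphi_0^2}\cdot\frac{\log(1+\varepsilon^3T)}{\varepsilon}.
\]
Together with Step 2 and Lemma~\ref{lem:cost}(c), this proves the claim.
\end{proof}

It remains to realize $z^\varphi$ by a policy in $\K$. Write $\zeta=(\zeta_x,\zeta_u)$, and choose $\varphi_0$ so that $\varphi_0\|\zeta\|\le1/3$ for all $\varepsilon\le\varepsilon_0$. The distance from $a+\varphi\zeta_x$ to the line spanned by $b$ is then at least $\sqrt3/2-1/3>1/2$. Hence there is a vector $k$ with $k^\top b=0$, $k^\top(a+\varphi\zeta_x)=1$ and $\|k\|\le2$. Let
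\[
K_\varphi=K_0-\varphi(K_0\zeta_x+\zeta_u)k^\top .
\]
Since $K_0$ is an interior point, we can decrease $\varphi_0$, independently of $\varepsilon$, so that $K_\varphi\in\K$ whenever $|\varphi|\le\varphi_0$. Substitution in~\eqref{eq:inst} shows that $u_t^\varphi=-K_\varphi x_t^\varphi$. Thus $z^\varphi$ and $z^{K_\varphi}$ are trajectories of the same closed loop from different initial states. By~\eqref{eq:decay}, their total costs differ by $\Oh(1)$.

The trajectory of any controller satisfies the hypothesis of Proposition~\ref{prop:lower}, because $w_1,\dots,w_{t-1}$ are functions of $y_1,\dots,y_t$. Dividing the disturbances by $2(1+\|A_0\|)$ makes their norms at most one and divides the regret by a constant. A supremum over sequences is at least an average. Hence there are constants $c_3,c_4>0$ such that
\begin{equation}\label{eq:final}
\Reg^\star(T,\mu)\ge\frac{c_3\log(1+\varepsilon^3T)-c_4}{\varepsilon}\qquad\text{whenever }0<\varepsilon\le\varepsilon_0\text{ and }\mu\le\varepsilon^2 .
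\end{equation}
Choose $M\ge1$ with $c_3\log(1+M^3)\ge2c_4$. Set $\mu_0=\varepsilon_0^2$, $T_0=(M/\varepsilon_0)^3$ and $\varepsilon=\max\{\sqrt\mu,MT^{-1/3}\}$. The right side of~\eqref{eq:final} is then at least $c_3\log(1+\varepsilon^3T)/(2\varepsilon)$. If $\varepsilon=MT^{-1/3}$, this is at least $(c_4/M)T^{1/3}\ge(c_4/M)\Psi$. If $\varepsilon=\sqrt\mu$, then $\varepsilon^3T\ge\varepsilon T^{1/3}\ge1$, and it is at least $(c_3/2)\Psi$. This completes the proof of Theorem~\ref{thm:main}. \qed

\appendix
\section{Appendix}

In Theorem~\ref{thm:main}(ii), the cost is known and the disturbance is uncertain. The uncertainty can instead be placed in the costs.

\begin{proposition}
Consider the system with three states and one input given by
\[
x^{(1)}_{t+1}=u_t,\qquad x^{(2)}_{t+1}=x^{(1)}_t,\qquad x^{(3)}_{t+1}=f_{t+1},
\]
and suppose that $0$ is an interior point of $\K$. For all sufficiently small $\mu\ge0$ and all sufficiently large $T$, there are random costs with $\mu I\preceq C_t\preceq I$ under which every controller has expected regret at least a positive constant times $\Psi(T,\mu)$, in each of the following cases:
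\begin{enumerate}
\item[(a)] $f_t=1$ for all $t$, the matrix $R_t$ is constant, and $Q_t$ takes two known values;
\item[(b)] the $f_t$ are independent uniform signs, and $Q_t$ may depend on $f_{t-2},f_{t-1},f_t$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The subsystem with state $\xi=(x^{(1)},x^{(2)})$ is stable and underactuated. Apply the construction of Lemma~\ref{lem:cost} and~\eqref{eq:inst} to it with $K_0=0$, and define
\[
x^\top Q_tx=\tfrac19\Big(\big\|\xi+x^{(3)}(a+y_tb)\big\|_Q^2+(x^{(3)})^2\Big),\qquad R_t=\tfrac19\varepsilon^2 .
\]
Since $\|a+y_tb\|\le2$, we have $(\varepsilon^2/81)I\preceq C_t\preceq I$. The sequence $\hat z_t=(\xi_t+a+y_tb,\,u_t)$ satisfies the hypothesis of Proposition~\ref{prop:lower}. The cost at time $t\ge2$ is $(\|\hat z_t\|_C^2+1)/9$, and at $t=1$ it differs from this by $\Oh(1)$. The policy $u_t=\varphi\zeta_ux_t^{(3)}$ lies in $\K$ when $\varphi_0$ is small, and it gives $\hat z_t=z_t^\varphi$ for $t\ge4$. So the expected regret satisfies a bound of the form~\eqref{eq:final} whenever $\mu\le\varepsilon^2/81$. We conclude as before, with $\varepsilon=\max\{9\sqrt\mu,MT^{-1/3}\}$.

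(b) Put $f_t=1$ for $t\le1$, and let $S_t=\diag(f_{t-1},f_{t-2},f_t)$. The variables $S_tx_t$ and $f_tu_t$ obey the dynamics of case (a). Use the state cost $S_tQ_tS_t$, with $Q_t$ as in (a) and independent of the signs $f_t$. A controller for this problem is then a randomized controller for case (a) with the same cost. The change of variables preserves the policy $u_t=\varphi\zeta_ux_t^{(3)}$, so the same bound holds.
\end{proof}

\begin{remark}\label{rem:AB}
If $AB=0$ and $\K$ is nonempty, then $\Reg^\star(T,0)\le\Oh(\log T)$. In this case $x_{t+1}=Bu_t+x_{t+1}^0$, where $x_{t+1}^0$ depends only on the disturbances. The total cost is
\[
\sum_{t=1}^T\big(\|u_t\|_{R_t}^2+\|Bu_t+x_{t+1}^0\|_{Q_{t+1}}^2\big),\qquad Q_{T+1}:=0.
\]
The $t$th term is the squared norm of an affine function of $u_t$ alone. It is bounded along the policies in $\K$, and it is known before $u_{t+2}$ is chosen. Following~\cite{WO}, run exponential weights separately on odd and even rounds, over a $(1/T)$-net of $\K$, and apply the weighted average of the simulated inputs. Inequality~\eqref{eq:mix} holds for these terms with a constant $\eta$, since its proof does not use $\mu>0$. Each of the two copies therefore has regret $\Oh(\log T)$. We have not determined the minimax regret of the remaining systems, those with $\{0\}\ne\range(AB)\subseteq\range(B)$.
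\end{remark}

\end{document}
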